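# Approximate Inference Beyond Perturbation Bounds Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The total weight of a set can be bounded by maximizing its weight function under a random linear perturbation. The resulting upper and lower bounds are exponentially far apart. We determine how much of this gap a polynomial-time algorithm can close when it has the full description of the model and perturbed optimization is easy.

If all Rademacher perturbations can be optimized, the best achievable ratio between the bounds is $(25/16)^{n+o(n)}$. If all linear perturbations can be optimized, it is $(e/2)^{n+o(n)}$. One optimization call attains each ratio, and every smaller base is NP-hard. For unweighted sets we locate the boundary between easy and NP-hard at every exponential set size.

We also show that approximately counting the vertices of a 0/1 polytope given by its inequalities is NP-hard. Even the logarithm of this number is NP-hard to approximate within any constant factor.

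## 1 Introduction

Partition functions, model counts and permanents are all sums of exponentially many non-negative terms. Finding the largest term is often much easier than adding the terms up, so it is natural to ask how much optimization reveals about the sum.

Hashing methods obtain accurate estimates by optimizing under random parity constraints (Ermon et al. 2013), but these constraints can make an easy optimization problem hard. Linear perturbations preserve the tractability of matchings, matroids and graph cuts. They were used to bound set sizes by Barvinok (1997) and Barvinok and Samorodnitsky (2001; 2007), and to bound partition functions by Hazan and Jaakkola (2012). Kuck, Sabharwal, and Ermon (2018) introduced the weighted Rademacher complexity for this purpose. Without side information, their bounds on a sum over $n$ binary variables differ by a factor of about $2.12^n$.

Kuck et al. also expressed the hope that other problems with easy optimization would have approximation schemes, as the permanent does (Jerrum, Sinclair, and Vigoda 2004). Later work has supported this hope. Approximation schemes are known for matroid bases (Anari et al. 2019) and have been announced for general perfect matchings and common bases of two matroids (OpenAI 2026a; 2026b). Log-supermodular sums can be approximated in time $\exp(\widetilde O(n^{1/3}))$ (Liu and Yin 2026).

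We show that no general principle of this kind holds unless NP = RP, and we find exactly what easy optimization does guarantee.

- **Sharp thresholds (Theorems 1 and 2).** A single perturbed optimization achieves the best exponential accuracy available in polynomial time. The hardness results apply to all algorithms, including those that inspect the model and the code of its optimizer.
- **Explicit polytopes (Theorem 3).** Approximate counting is NP-hard even when the set consists of the vertices of a 0/1 polytope given by a short list of inequalities. Guo and Jerrum (2023) proved NP-hardness for half-integral polytopes. For 0/1 polytopes they obtained only #BIS-hardness, that is, hardness relative to counting bipartite independent sets. To our knowledge the 0/1 case had remained open.

Our approach is closest to that of Dobzinski and Vondrák (2012), who used list-decodable codes to turn query lower bounds for submodular maximization into computational hardness. We borrow this idea. Their decoder evaluates a function at a point, whereas ours must solve a global optimization problem exactly, with coefficients of arbitrary magnitude. Hiding a dense set behind a sparse one is familiar from query lower bounds for counting (Stockmeyer 1985; Ron and Tsur 2014). Jerrum, Valiant, and Vazirani (1986) separated decision from approximate counting using directed cycles, but linear optimization over cycles is itself NP-hard.

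## 2 Background

Logarithms are natural unless a base is shown. Let $H$ be the binary entropy function, and put
$$J(\mu)=\ln 2-H\Big(\frac{1+\mu}{2}\Big),\qquad \ell(u)=\frac12\ln\frac{u}{1-u}.$$
We use the identities $H'=-2\ell$ and $J(\tanh t)=t\tanh t-\ln\cosh t$. Inside expectations, $\ell$ denotes the scaled logistic variable $\ell(U)$, with $U$ uniform on $(0,1)$.

**Definition 1.** For a nonzero weight function $w:\{-1,1\}^n\to[0,\infty)$, let
$$Z(w)=\sum_x w(x),\qquad \delta(c,w)=\max_x\{\langle c,x\rangle+\ln w(x)\}.$$
For a symmetric integrable random variable $\xi$, let $\mathcal R_\xi(w)=\mathbb E\,\delta(c,w)$, where the $c_i$ are independent copies of $\xi$. We identify a set with its indicator function.

The weighted Rademacher complexity of Kuck et al. is $\mathcal R_\xi(w)/\ln2$ for $\xi=\pm\ln2$.

**Proposition 1.** For every such $\xi$,
$$\mathcal R_\xi(w)\le \ln Z(w)+n\,\mathbb E\ln\cosh\xi .$$
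For logistic and Rademacher perturbations, with $\lambda>0$,
$$\mathcal R_\ell(w)\ge\ln Z(w),\qquad \mathcal R_{\pm\lambda}(w)\ge\ln Z(w)-n\ln(1+e^{-2\lambda}).$$

The logistic inequality is due to Barvinok and Samorodnitsky (2007) for sets and to Hazan and Jaakkola (2012) for weights. The other two are routine sharpenings of the bounds of Kuck et al. The Rademacher bounds for sets appear in Barvinok and Samorodnitsky (2001). Our contribution is the matching hardness, for which we need two published results.

**Proposition 2** (Sudan 1997; Guruswami and Sudan 1999). Given $M$ distinct points of $\mathbb F^2$, for a finite field $\mathbb F$, one can list all polynomials of degree less than $k$ whose graphs contain more than $2\sqrt{kM}$ of the points. This takes deterministic time polynomial in $M$, $k$ and $|\mathbb F|$. The points may share first coordinates.

**Proposition 3** (Papadimitriou and Yannakakis 1991; Arora et al. 1998). There are constants $\zeta>0$ and $0<a_1<a_2$ for which the following problems are NP-hard on graphs $G=(V,E)$:

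1. Estimate the maximum cut within $\zeta|E|$.
2. Distinguish independence number $\alpha(G)\le a_1|V|$ from $\alpha(G)\ge a_2|V|$.

## 3 Problem Setup

A *model class* assigns to each input string a nonzero weight function $w$ on $\{-1,1\}^n$, with $n$ polynomially bounded. Both $n$ and the values of $w$ must be computable in polynomial time. We consider two versions of easy optimization. The first provides the oracle of Kuck et al.

**Assumption 1 (Rademacher optimization).** A deterministic polynomial-time algorithm, given a model in the class and any $c\in\{-1,1\}^n$, returns a maximizer of $\langle c,x\rangle+\log_2w(x)$.

**Assumption 2 (linear optimization).** The same holds for every $c\in\mathbb Q^n$.

For a class of sets $A$ and constants $0<r<s<\ln2$, the problem $\mathrm{Gap}(r,s)$ is to distinguish $|A|\le e^{rn}$ from $|A|\ge e^{sn}$. Its complexity is governed by two functions on $(0,\ln2)$, defined parametrically by
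$$\Phi_1\big(J(\mu)\big)=H(\mu/2)\qquad(0<\mu<1),$$
$$\Phi_2\big(\mathbb E\,J(\tanh\beta\ell)\big)=\mathbb E[\ell\tanh\beta\ell]\qquad(\beta>0).$$
In both definitions the argument increases continuously and strictly from $0$ to $\ln 2$.

## 4 Tight Hardness of Bounding $Z(w)$

### 4.1 Reduction Strategy

Kuck et al. observe that a small, well-spread set and a large, tightly packed set can have the same Rademacher complexity. We use the first kind of set to conceal the second.

Given a formula $\varphi$ on $k$ variables, we build
$$A_\varphi=A_0\ \cup\bigcup_{y\text{ satisfies }\varphi}D_y. \tag{1}$$
The background $A_0$ is small and well spread. Each cluster $D_y$ is large, and its position is given by a codeword for $y$. Thus $A_\varphi$ is large exactly when $\varphi$ is satisfiable.

The difficulty is to optimize over $A_\varphi$ without solving $\varphi$. We arrange that $D_y$ can beat $A_0$ in direction $c$ only if $c$ is correlated with the codeword for $y$. The optimizer recovers every such $y$ by list decoding and checks whether it satisfies $\varphi$.

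Both kinds of set are assembled from blocks of constant length $b$. Proofs omitted from this section are in the appendix.

### 4.2 Bounding the Perturbed Optimum

**Lower bound.** A random set of rate slightly above $R$ competes, in every direction, with every product distribution whose divergence from uniform is at most $Rb$.

**Lemma 1.** Fix $R\ge0$ and $\varepsilon>0$. For all large $b$ there is $B\subseteq\{-1,1\}^b$ with $|B|\le e^{(R+\varepsilon)b}$ such that
$$\delta(c,B)\ge\langle c,m\rangle-\varepsilon b\|c\|_\infty$$
for every $c\in\mathbb R^b$ and every $m\in[-1,1]^b$ with $\sum_iJ(m_i)\le Rb$.

**Upper bound.** Our clusters are products of Hamming spheres with different radii. Fix rationals $\theta_1,\dots,\theta_K\in[0,1]$, and take $b$ so that $b/K$ and all $\theta_hb/K$ are integers. Split the coordinates into $K$ equal groups. Let $D\subseteq\{-1,1\}^b$ consist of the vectors with exactly $\theta_hb/K$ negative entries in group $h$, for each $h$. Define the profile
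$$g(u)=\frac1K\sum_{h=1}^K\operatorname{sgn}(u-\theta_h).$$

**Lemma 2.** As $b\to\infty$, we have $\ln|D|=b\int_0^1\ell g-O(\log b)$. For every $c\in\mathbb R^b$ there is $m\in[-1,1]^b$ with
$$\sum_iJ(m_i)=b\int_0^1J(g),\qquad \mathbb E_\pi\,\delta(c,\pi D)\le\langle c,m\rangle,$$
where $\pi$ is a uniformly random permutation of the coordinates.

A background of rate $\int J(g)$ can therefore conceal a randomly placed cluster of rate $\int\ell g$. Taking $g$ close to $\tanh\beta\ell$ gives exactly the curve $\Phi_2$.

### 4.3 Implementing the Optimization Oracle

We replace random placement by a code with the following property.

**Lemma 3.** Fix a finite set $\Lambda$ and $\gamma\in(0,1)$. There is a polynomial-time map $\mathcal E:\{0,1\}^k\to\Lambda^N$, with $N=O(k^2)$, and a deterministic polynomial-time decoder. Given rational scores $f_1,\dots,f_N:\Lambda\to[0,1]$, the decoder outputs a list containing every $y$ with
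$$\frac1N\sum_{j=1}^N\Big(f_j(\mathcal E(y)_j)-\mathbb E_{a\in\Lambda}f_j(a)\Big)\ge\gamma .$$

Fix $s<\Phi_2(r)$. We choose constants in the following order.

1. By continuity, choose $\beta$ with $\mathbb E J(\tanh\beta\ell)<r$ and $\mathbb E[\ell\tanh\beta\ell]>s$.
2. Set $\theta_1=0$ and $\theta_K=1$. For $1<h<K$, choose a rational $\theta_h$ with $\tanh\beta\ell(\theta_h)$ within $1/K$ of $2h/K-1$. Then $g$ is uniformly within $O(1/K)$ of $\tanh\beta\ell$. Take $K$ large enough that $R:=\int J(g)<r$ and $\int\ell g>s$.
3. Choose a rational $\eta\in(0,1/2)$ with $R+\eta/K+H(\eta)\le r$. Put $\varepsilon=\eta/K$ and $\gamma=\eta/(2K)$.
4. Choose an admissible $b$, with $\eta b$ an integer, large enough that Lemma 1 holds and $|D|\ge e^{sb}$.

Lemmas 1 and 2 give
$$\mathbb E_\pi\,\delta(c,\pi D)\le\delta(c,B)+\varepsilon b\|c\|_\infty\qquad(c\in\mathbb R^b). \tag{2}$$

Apply Lemma 3 with $\Lambda$ the set of permutations of $b$ coordinates, and put $n=Nb$. In (1), let
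$$D_y=\prod_{j=1}^N\mathcal E(y)_jD,\qquad A_0=\{x:\operatorname{dist}(x,B^N)\le\eta n\},$$
where $\operatorname{dist}$ is Hamming distance. Then
$$|A_0|\le e^{(R+\varepsilon+H(\eta))n}\le e^{rn},\qquad |D_y|\ge e^{sn}. \tag{3}$$

A direction dominated by a few coordinates carries too little information to decode. This is why the background includes a neighborhood of $B^N$: it can match those coordinates freely.

> **Algorithm 1: Linear optimization over $A_\varphi$**
>
> **Inputs:** A formula $\varphi$ and a vector $c\in\mathbb Q^n$.
>
> **Output:** A maximizer of $\langle c,x\rangle$ over $A_\varphi$.
>
> 1. Find a maximizer $x_0$ over $A_0$ by dynamic programming.
> 2. Let $\tau$ be the $\eta n$-th largest of the $|c_i|$. If $\tau=0$, return $x_0$.
> 3. Clip each entry of $c$ to $[-\tau,\tau]$, and call the resulting blocks $\tilde c_1,\dots,\tilde c_N$.
> 4. Run the decoder with scores
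> $$f_j(\pi)=1-\frac{\|\tilde c_j\|_1-\delta(\tilde c_j,\pi D)}{2\tau b}.$$
> 5. For each listed $y$ that satisfies $\varphi$, maximize $\langle c,x\rangle$ over $D_y$ block by block. Return the best of these points and $x_0$.

**Lemma 4.** Algorithm 1 runs in polynomial time and is correct for every $\varphi$ and $c$.

### 4.4 Bounding the Weighted Sum

We can now state the main results.

**Theorem 1.** Let $i\in\{1,2\}$ and $0<r<s<\ln2$.

1. If $s>\Phi_i(r)$, then for every class of sets satisfying Assumption $i$, one random optimization call solves $\mathrm{Gap}(r,s)$ with error probability $O(1/n)$.
2. If $s<\Phi_i(r)$, there is a class of sets satisfying Assumption $i$ for which $\mathrm{Gap}(r,s)$ is NP-hard.

**Theorem 2.** Let $C_1=25/16$ and $C_2=e/2$, and let $i\in\{1,2\}$.

1. Under Assumption $i$, one random optimization call gives an interval that contains $Z(w)$ with probability at least $0.95$ and whose endpoints have ratio $C_i^{\,n}e^{O(\sqrt n)}$.
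2. For every $1\le C<C_i$, there is a class satisfying Assumption $i$ for which it is NP-hard to find an interval of ratio $C^n$ containing $Z(w)$. This holds even if $\max_xw(x)$ is given.

The reductions are deterministic, so they also exclude randomized polynomial-time algorithms unless NP = RP.

## 5 Explicit Models

The optimizer above uses a list decoder. One might hope that counting becomes easy when the optimizer is simply a small linear program. This section uses coordinates in $\{0,1\}$ and shows that it does not.

**Theorem 3.** Consider polytopes in $[0,1]^n$ that are given by explicit linear inequalities and have only 0/1 vertices.

1. For some $\kappa>0$, approximating the number of vertices within a factor $e^{\kappa n}$ is NP-hard. This holds for standard linear relaxations of 3-CNF formulas over which linear optimization takes $O(n)$ arithmetic operations.
2. For every constant $C\ge1$, approximating the logarithm of the number of vertices within a factor $C$ is NP-hard.

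### 5.1 Propositional Model Counting

*Proof of part 1.* For $a,b\in[0,1]$, let
$$X(a,b)=\{(x,y)\in[0,1]^2:\ x-y\le a,\ \ y-x\le b\}.$$
These inequalities relax the clauses $(\neg x\vee y\vee a)$ and $(x\vee\neg y\vee b)$.

Given a multigraph $G=(V,E)$, introduce a variable $u_i\in[0,1]$ for each vertex. For each edge $e=ij$, introduce four private variables with
$$(x_e,y_e)\in X(u_i,u_j),\qquad (x'_e,y'_e)\in X(1-u_i,1-u_j).$$
Call the resulting polytope $P_G$.

To see that $P_G$ is integral, maximize $px+qy$ over $X(a,b)$. If $p,q\ge0$, the point $(1,1)$ is optimal. If $p,q\le0$, the point $(0,0)$ is optimal. If $p>0>q$, use
$$px+qy=(p+q)x-q(x-y)=p(x-y)+(p+q)y.$$
This shows that $(1,1-a)$ is optimal when $p+q\ge0$, and $(a,0)$ is optimal otherwise. The case $q>0>p$ is symmetric.

In each case the maximizer is affine in $(a,b)$ and is integral when $a,b$ are. After optimizing out the private variables, any linear objective on $P_G$ therefore becomes an affine function of $u\in[0,1]^V$. It has a 0/1 maximizer, found in linear time. So the vertices of $P_G$ are exactly its 0/1 points.

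For $a,b\in\{0,1\}$, the set $X(a,b)$ has $2+a+b$ integer points. An edge thus contributes the factor
$$(2+u_i+u_j)(4-u_i-u_j),$$
which is $9$ if $u_i\ne u_j$ and $8$ otherwise. The number of vertices is
$$Z=8^{|E|}\sum_{u\in\{0,1\}^V}(9/8)^{\operatorname{cut}(u)}.$$

Start from a graph with $M$ edges and no isolated vertices, and repeat each edge $L$ times. Then $|V|\le2M$ and $n\le6LM$. With $\operatorname{maxcut}$ referring to the original graph,
$$0\le\ln Z-LM\ln8-L\ln(9/8)\operatorname{maxcut}\le2M\ln2.$$
An estimate of $Z$ within $e^{\kappa n}$ determines the maximum cut within $M(6\kappa+2/L)/\ln(9/8)$. For small $\kappa$ and large constant $L$ this is below $\zeta M$, and Proposition 3 applies. ∎

### 5.2 Analysis

The proof rests on an identity between Minkowski sums:
$$X(1,0)+X(0,1)=X(0,0)+X(1,1).$$
Optimal values add across a Minkowski sum, so the optimizer sees no interaction between the two control variables. Counts multiply, and $3\cdot3>2\cdot4$, so the counter sees an antiferromagnet.

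Part 2 uses a gadget in which this discrepancy is arbitrarily large on a logarithmic scale. It places a sparse random set between a Hamming sphere and an opposite point. Kwok, Lau, and Tung (2022) used similar geometry to construct 0/1 polytopes with poor vertex expansion.

## 6 Conclusion

We determined the exact exponential accuracy that easy perturbed optimization guarantees for counting. Under linear optimization, logistic perturbations are optimal among all polynomial-time methods unless NP = RP. Any better guarantee must use further structure, and an explicit integral linear program is not enough for an approximation scheme.

Our sharp thresholds concern classes with a general polynomial-time optimizer. For polytopes given by their inequalities, Theorem 3 establishes hardness but does not identify the threshold. We leave open whether such a description permits better accuracy than $\Phi_2$.

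## Appendix

We first prove the perturbation bounds and the algorithmic halves of Theorems 1 and 2. We then prove the four lemmas and deduce hardness under each assumption. The last subsection completes Theorem 3.

### A.1 Perturbation Bounds

*Proof of Proposition 1.* Bounding a maximum by a sum gives
$$\delta(c,w)-\sum_i\ln\cosh c_i\le\ln\sum_xw(x)\prod_i\frac{e^{c_ix_i}}{\cosh c_i}.$$
By symmetry, each factor in the product has mean one. Jensen's inequality gives the upper bound.

For the lower bounds, suppose that for all $a,a'\in[-\infty,\infty)$,
$$\mathbb E\max(a+\xi,a'-\xi)\ge\ln(e^a+e^{a'})-\kappa. \tag{4}$$
Let $w_\pm$ be the restrictions of $w$ to $x_n=\pm1$. Jensen's inequality over the first $n-1$ perturbations gives
$$\mathcal R_\xi(w)\ge\mathbb E\max\big(\mathcal R_\xi(w_+)+\xi,\ \mathcal R_\xi(w_-)-\xi\big).$$
Induction on $n$ yields $\mathcal R_\xi(w)\ge\ln Z(w)-n\kappa$.

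Since $2\ell$ is standard logistic, $\mathbb E(t+2\ell)_+=\ln(1+e^t)$. So (4) holds for $\xi=\ell$ with $\kappa=0$.

For $\xi=\pm\lambda$, assume $t=a-a'\ge0$. The left side of (4) minus $\ln(e^a+e^{a'})$ equals $\lambda-\ln(2\cosh(t/2))$ for $t\le2\lambda$, and $-\ln(1+e^{-t})$ for $t\ge2\lambda$. Its minimum is $-\ln(1+e^{-2\lambda})$. ∎

*Proof of part 1 of Theorems 1 and 2.* The function $\delta(c,w)$ is 1-Lipschitz in each $c_i$. By the Efron–Stein inequality its variance is at most $n\operatorname{Var}\xi$. One sample is therefore within $O(\sqrt n)$ of its mean with probability $0.95$, and it deviates by any fixed multiple of $n$ with probability $O(1/n)$. Rounding the perturbation to precision $1/n$ changes the value by $O(1)$.

For Theorem 2, apply Proposition 1. With $\xi=\pm\ln2$, both $\cosh\xi$ and $1+e^{-2\ln2}$ equal $5/4$. With $\xi=\ell$, we have $\cosh\ell(U)=1/(2\sqrt{U(1-U)})$, so $\mathbb E\ln\cosh\ell=\ln(e/2)$.

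For Theorem 1 it suffices to separate the means in the two cases by $\Omega(n)$.

Under Assumption 2, write $r=\mathbb EJ(\tanh\beta\ell)$. If $|A|\ge e^{sn}$, then $\mathcal R_\ell(A)\ge sn$. If $|A|\le e^{rn}$, then
$$\mathcal R_\ell(A)=\frac{\mathcal R_{\beta\ell}(A)}{\beta}\le\frac{n(r+\mathbb E\ln\cosh\beta\ell)}{\beta}=n\Phi_2(r).$$

Under Assumption 1, write $r=J(\mu)$. If $|A|\le e^{rn}$, the upper bound with $\xi=\pm\operatorname{artanh}\mu$ gives $\mathcal R_{\pm1}(A)\le\mu n$. If $|A|\ge e^{sn}$, take $\lambda=-\ell(\mu/2)>0$, for which $\lambda\mu+\ln(1+e^{-2\lambda})=H(\mu/2)$. The lower bound gives
$$\mathcal R_{\pm1}(A)\ge\mu n+\frac{n(s-\Phi_1(r))}{\lambda}.\qquad∎$$

### A.2 Background and Clusters

*Proof of Lemma 1.* By homogeneity assume $\|c\|_\infty=1$. For $c\in[-1,1]^b$, let $h(c)$ be the maximum of $\langle c,m\rangle$ subject to $\sum_iJ(m_i)\le Rb$.

Fix such a $c$ and a maximizer $m$. Draw $z\in\{-1,1\}^b$ with independent coordinates of means $m_i$. Its log-density relative to the uniform distribution is $\sum_i\ln(1+m_iz_i)$. This has mean at most $Rb$. Its variance is at most $2b$, since $p\ln^2p\le1$ on $[0,1]$. Also $\langle c,z\rangle$ has mean $h(c)$ and variance at most $b$.

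By Chebyshev's inequality, with probability at least $2/3$ both
$$\langle c,z\rangle\ge h(c)-3\sqrt b\quad\text{and}\quad\sum_i\ln(1+m_iz_i)\le Rb+3\sqrt b.$$
A uniformly random $z$ therefore satisfies the first inequality with probability at least $\frac23e^{-Rb-3\sqrt b}$.

Let $B$ consist of $\lfloor e^{(R+\varepsilon)b}\rfloor$ independent uniform samples. For large $b$, the probability that none satisfies that inequality is at most $\exp(-e^{\varepsilon b/2})$. Take a union bound over an $\varepsilon/4$-net of $[-1,1]^b$ in the sup norm, which has $e^{O(b)}$ points. Both $h$ and $\delta(\cdot,B)$ are $b$-Lipschitz in this norm. So for some $B$ and all $c\in[-1,1]^b$,
$$\delta(c,B)\ge h(c)-3\sqrt b-\varepsilon b/2\ge h(c)-\varepsilon b.\qquad∎$$

*Proof of Lemma 2.* Stirling's formula gives $\ln|D|=\frac bK\sum_hH(\theta_h)-O(\log b)$. Since $H'=-2\ell$,
$$\int_0^1\ell(u)\operatorname{sgn}(u-\theta)\,du=H(\theta),$$
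which proves the first claim.

For the second, relabel coordinates so that $c_1\le\dots\le c_b$. Let $\sigma^h_i=-1$ for $i\le\theta_hb$ and $\sigma_i^h=1$ otherwise. Choose $t_h$ with $|c_i-t_h|=(c_i-t_h)\sigma^h_i$ for all $i$.

Let $G_h$ be the image of group $h$ under $\pi$. Every $x\in\pi D$ satisfies
$$\sum_{i\in G_h}c_ix_i\le\sum_{i\in G_h}|c_i-t_h|+t_h(1-2\theta_h)\frac bK.$$
Each coordinate lies in $G_h$ with probability $1/K$, and $\sum_i\sigma_i^h=(1-2\theta_h)b$. So the right side has mean $\langle c,\sigma^h\rangle/K$.

Summing over $h$ proves the inequality with $m=\frac1K\sum_h\sigma^h$. The entry $m_i$ is the constant value of $g$ on $((i-1)/b,\,i/b)$, so $\sum_iJ(m_i)=b\int J(g)$. ∎

### A.3 The Code

*Proof of Lemma 3.* We use the standard concatenation of a Reed–Solomon code with a Hadamard code.

Let $q\ge2|\Lambda|/\gamma$ be a power of two. Choose $\iota:\mathbb F_q\to\Lambda$ whose fibers differ in size by at most one. For every $f:\Lambda\to[0,1]$, the means of $f$ and $f\circ\iota$ differ by at most $|\Lambda|/q\le\gamma/2$.

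Let $p$ be the least power of $q$ exceeding $1024kq/\gamma^4$. Let $\mathbb F$ be the field with $p$ elements, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_q$ be the trace. Put $P_y(X)=\sum_iy_iX^{i-1}$. Index the $N=p^2$ positions by $(\alpha,\omega)\in\mathbb F^2$, and define
$$\mathcal E(y)_{\alpha,\omega}=\iota\big(\operatorname{Tr}(\omega P_y(\alpha))\big).$$

For $v\in\mathbb F$, let $\psi_v(\omega,a)=q\,\mathbf 1[\operatorname{Tr}(\omega v)=a]-1$. Under the uniform measure on $\mathbb F\times\mathbb F_q$,
$$\mathbb E[\psi_v\psi_{v'}]=q\Pr_\omega[\operatorname{Tr}(\omega(v-v'))=0]-1.$$
These functions are therefore orthogonal, with squared norm $q-1$.

The decoder computes
$$S_\alpha(v)=\mathbb E_{\omega,a}\big[f_{\alpha,\omega}(\iota(a))\,\psi_v(\omega,a)\big]$$
for all $\alpha,v$, and marks $(\alpha,v)$ if $S_\alpha(v)\ge\gamma/4$. Bessel's inequality gives $\sum_vS_\alpha(v)^2\le q$. So the number $M$ of marked points is at most $16qp/\gamma^2$.

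The value $S_\alpha(v)$ is the average over $\omega$ of $f_{\alpha,\omega}(\iota(\operatorname{Tr}(\omega v)))-\mathbb E_af_{\alpha,\omega}(\iota(a))$. In particular $S_\alpha(v)\le1$. If $y$ satisfies the inequality in the lemma, then $\mathbb E_\alpha S_\alpha(P_y(\alpha))\ge\gamma/2$. The graph of $P_y$ thus contains at least $\gamma p/4$ marked points.

By the choice of $p$, we have $\gamma p/4>2\sqrt{kM}$. Proposition 2 lists $P_y$, and we keep the listed polynomials with 0/1 coefficients. ∎

### A.4 Hardness with Linear Optimization

*Proof of Lemma 4.* For each block and each $d\le b$, exhaustive search finds the best block vector within distance $d$ of $B$. Step 1 distributes the total distance budget $\eta n$ among the blocks by dynamic programming. Since $b$ is constant, all steps take polynomial time.

If $\tau=0$, then $c$ has fewer than $\eta n$ nonzero entries. The background attains $\|c\|_1$, which is optimal.

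Suppose $\tau>0$. It suffices to show that every $y$ with $\delta(c,D_y)>\delta(c,A_0)$ is listed. Define the loss
$$L(c,X)=\frac{\|c\|_1-\delta(c,X)}2=\min_{x\in X}\sum_{i:\,c_ix_i<0}|c_i|.$$
Loss is additive over products of blocks, and clipping cannot increase it. The scores are $f_j(\pi)=1-L(\tilde c_j,\pi D)/(\tau b)$, so they lie in $[0,1]$.

Let $I$ index $\eta n$ largest entries of $|c|$, and let $I_j$ be its part in block $j$. Let $c^\circ$ be $c$ with the entries in $I$ set to zero, so that $\|c^\circ\|_\infty\le\tau$.

Any point of $B^N$ can be changed freely on $I$ without leaving $A_0$. Together with (2), this gives
$$L(c,A_0)\le\sum_jL(c_j^\circ,B)\le\sum_j\mathbb E_\pi L(c_j^\circ,\pi D)+\frac{\varepsilon\tau n}{2}. \tag{5}$$

Because $\theta_1=0$ and $\theta_K=1$, one group of $D$ is frozen to $+1$ and another to $-1$. Each coordinate of $I_j$ is thus frozen to the wrong sign in $\pi D$ with probability at least $1/K$. Each such coordinate costs $\tau$ under $\tilde c_j$, while $\tilde c_j$ and $c_j^\circ$ agree outside $I_j$. Therefore
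$$\mathbb E_\pi L(\tilde c_j,\pi D)\ge\mathbb E_\pi L(c_j^\circ,\pi D)+\frac{\tau|I_j|}{K}. \tag{6}$$

Now suppose $D_y$ beats $A_0$. Combining (5) and (6), and using $\eta/K-\varepsilon/2=\gamma$,
$$\sum_jL(\tilde c_j,\mathcal E(y)_jD)\le L(c,D_y)<L(c,A_0)\le\sum_j\mathbb E_\pi L(\tilde c_j,\pi D)-\gamma\tau n.$$
Dividing by $\tau bN=\tau n$ shows that $y$ meets the condition of Lemma 3. ∎

*Proof of part 2 of Theorems 1 and 2 for $i=2$.* By Lemma 4, the sets $A_\varphi$ satisfy Assumption 2. Membership of $x$ is tested by optimizing in direction $c=x$. By (3), an unsatisfiable formula gives $|A_\varphi|\le e^{rn}$ and a satisfiable one gives $|A_\varphi|\ge e^{sn}$. This proves Theorem 1.

For Theorem 2, take $\beta=1$. Then $\tanh\ell(u)=2u-1$, and $\int_0^1H=1/2$ gives
$$\Phi_2(\ln2-\tfrac12)=\tfrac12.$$
Hence $\mathrm{Gap}(r,s)$ is NP-hard with $s-r$ arbitrarily close to $\ln(e/2)$. An interval of ratio $C^n<e^{(s-r)n}$ decides this problem. The largest weight is always one. ∎

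### A.5 Hardness with Rademacher Optimization

*Proof of part 2 of Theorems 1 and 2 for $i=1$.* Fix $\mu\in(0,1)$, rationals $\rho>0$ and $a\ge0$, and $\varepsilon>0$, with
$$2\rho+a+2\varepsilon\le\mu.$$
Take $B$ from Lemma 1 with $R=J(\mu)$, where $b$ is large and $\rho b$ and $ab$ are integers. Apply Lemma 3 with $\Lambda=\{-1,1\}^b$ and $\gamma=\varepsilon/2$. Put $n=Nb$, and let $z_y\in\{-1,1\}^n$ be the concatenated blocks of $\mathcal E(y)$.

For $c\in\{-1,1\}^n$, Lemma 1 with $m=\mu c_j$ in each block gives
$$\delta(c,B^N)\ge(\mu-\varepsilon)n.$$
The scores $f_j(z)=\frac12(1+\langle c_j,z\rangle/b)$ let us list every $y$ with $\langle c,z_y\rangle\ge\varepsilon n$.

Call $x$ *heavy* if it is the all-ones vector or lies within distance $\rho n$ of $z_y$ for some $y$ satisfying $\varphi$. Give heavy points weight $2^{an}$, the remaining points of $B^N$ weight $1$, and all other points weight $0$. The largest weight is always $2^{an}$.

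This weight function can be evaluated in polynomial time. If $x$ lies in the ball around $z_y$, then $\langle x,z_y\rangle\ge(1-2\rho)n\ge\varepsilon n$, so decoding with $c=x$ finds $y$.

To optimize, compare the all-ones vector, a maximizer of $\langle c,x\rangle$ over $B^N$, and a maximizer over the ball of each listed satisfying $y$. The last is found by flipping up to $\rho n$ coordinates where $z_y$ and $c$ disagree. A point in an unlisted ball has
$$\langle c,x\rangle+\log_2w(x)<(\varepsilon+2\rho+a)n\le(\mu-\varepsilon)n,$$
so it cannot be optimal. Thus Assumption 1 holds.

The two cases of the reduction give
$$\varphi\text{ unsatisfiable:}\quad Z\le e^{(J(\mu)+\varepsilon)n}+2^{an},$$
$$\varphi\text{ satisfiable:}\quad Z\ge\frac{2^{an}e^{H(\rho)n}}{n+1}.$$

For Theorem 1, take $a=0$. Since $s<\Phi_1(r)$, we can choose $\mu$ and $\rho<\mu/2$ with $J(\mu)<r$ and $H(\rho)>s$. Then take $\varepsilon$ small and $b$ large.

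For Theorem 2, take $\mu=3/5$ and $\rho=1/5$, with $a$ slightly below $1/5$ and $\varepsilon$ small. Here $a\ln2<0.14<J(3/5)$, so the term $2^{an}$ in the unsatisfiable case is negligible. The exponential rate of the gap can be made arbitrarily close to
$$\tfrac15\ln2+H(\tfrac15)-J(\tfrac35)=2H(\tfrac15)-\tfrac45\ln2=\ln\tfrac{25}{16}.\qquad∎$$

### A.6 Amplifying the Gap for Explicit Polytopes

**Lemma 5.** Fix $d\ge1$. For all large $b$ there is $Y\subseteq\{0,1\}^b$ with $|Y|\le2^db^3(b+1)$ such that $(x+\mathbf 1)/2\in\operatorname{conv}Y$ for every $x\in\{0,1\}^b$ with exactly $d$ ones.

*Proof.* Draw $2^db^3$ independent uniform vectors, and fix a set $T$ of $d$ coordinates. With probability $1-e^{-\Omega(b^3)}$, at least $b^3/2$ samples are all ones on $T$. Given this, Hoeffding's inequality shows that their mean in any other fixed coordinate is within $1/(2b)$ of $1/2$, except with probability $2e^{-b/4}$. By a union bound, some sample has these properties for all $T$ and all coordinates outside $T$.

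Let $Y$ contain these vectors and all their single-coordinate modifications. Given $x$ with support $T$, choose uniformly among the samples that are all ones on $T$. Write the mean of coordinate $j\notin T$ as $1/2+e_j$.

With probability $|e_j|/(1/2+|e_j|)\le1/b$, overwrite coordinate $j$ by $0$ if $e_j>0$ and by $1$ otherwise. These probabilities sum to at most one, so the overwriting events can be mutually exclusive and independent of the chosen sample. The result lies in $Y$ and has mean $(x+\mathbf 1)/2$. ∎

*Proof of Theorem 3, part 2.* Let $A_{10}$ be the set of vectors in $\{0,1\}^b$ with exactly $d$ ones. Let $A_{01}=\{\mathbf 1\}$ and $A_{00}=A_{11}=Y$. Define
$$Q=\operatorname{conv}\{(u,v,x):u,v\in\{0,1\},\ x\in A_{uv}\}.$$
For fixed $b$ and $d$, this polytope has a fixed finite description by inequalities.

Given a graph $G=(V,E)$, let $P$ be defined by $(u_i,v_i,x_i)\in Q$ for each $i\in V$, together with $u_i\le v_j$ for each ordered pair of adjacent vertices.

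*Integrality.* Fix a point of $P$, and write each $(u_i,v_i,x_i)$ as the mean of a distribution on the vertices of $Q$. For $x\in A_{10}$ and $z=(x+\mathbf 1)/2\in\operatorname{conv}Y$,
$$(1,0,x)+(0,1,\mathbf 1)=(0,0,z)+(1,1,z).$$
Using this exchange, we may assume that each distribution omits at least one of the patterns $10$ and $01$.

Its pattern then has the law of $(\mathbf 1[u_i\ge U],\mathbf 1[v_i\ge U])$, with $U$ uniform on $(0,1)$. Use the same $U$ for every $i$, and draw each block from its conditional distribution given its pattern. This preserves all inequalities $u_i\le v_j$. We obtain a random 0/1 point of $P$ whose mean is the given point, so $P$ is integral.

*Counting.* In any 0/1 point of $P$, the graph vertices with pattern $10$ form an independent set. Conversely, we may assign $10$ on any independent set and $01$ elsewhere. The number $Z$ of vertices of $P$ therefore satisfies
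$$\binom bd^{\alpha(G)}\le Z\le(4|Y|)^{|V|}\binom bd^{\alpha(G)}.$$
Equivalently,
$$\alpha(G)\le\frac{\ln Z}{\ln\binom bd}\le\alpha(G)+\nu|V|,\qquad \nu=\frac{\ln(4|Y|)}{\ln\binom bd}. \tag{7}$$
By Lemma 5, $\limsup_{b\to\infty}\nu\le4/d$, so $\nu$ can be made arbitrarily small.

The independence number and the number of graph vertices are both multiplicative under lexicographic products. By Proposition 3, for every fixed $t$ it is NP-hard to distinguish $\alpha(G)\le a_1^t|V|$ from $\alpha(G)\ge a_2^t|V|$.

Choose $t$ with $(a_2/a_1)^t>2C^2$, and then choose $d$ and $b$ with $\nu\le a_1^t$. By (7), the bounds on $\ln Z$ in the two cases differ by a factor greater than $C^2$. An approximation within a factor $C$ distinguishes them. ∎
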